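# The Best Possible Convergence Rate of Nested Simulation with LSE on Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested expectation can be estimated by plugging in a least squares estimator (LSE) of the conditional expectation on a sieve. We determine how accurate this procedure becomes when the sieve itself is optimized. For every bounded symmetric convex class, the best error equals the minimax *mean squared* error of estimating the whole function, up to universal constants and the Monte Carlo error. The lower bound covers all sieves, including neural networks. For Sobolev classes we find the exact rate for every budget allocation, both over all sieves and over subspaces and kernel balls. With a twice differentiable outer function in dimension $d\ge2$, the square root rate requires smoothness $d/2$ in the first case and $d-1$ in the second.

## 1 Introduction

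Many problems in risk measurement and input uncertainty ask for
$$\theta=E[\eta(f(X))],\qquad f(x)=E[Y\mid X=x],$$
where $X\in\mathbb R^d$ and $\eta$ is given. Nested simulation draws $n$ outer scenarios and $m$ inner samples for each, at a total cost $\Gamma=nm$. Replacing $f$ by the inner averages gives the rate $\Gamma^{-1/3}$ [2]. If $f$ has Sobolev smoothness $s>d$, kernel ridge regression (KRR) gives $\Gamma^{-1/2}$ [3].

Liu, Ding, Wang and Zou [1] observed that both methods are least squares fits over a set of functions, called a sieve. They bounded the error for a given sieve, and studied inducing points and neural networks as examples. Their viewpoint raises a further question: *what is the best rate that any sieve can deliver?* We answer it in three steps.

1. For every bounded symmetric convex class, the best plug-in error is the minimax mean squared error for $f$, apart from the Monte Carlo error (Theorem 1). The familiar condition that $f$ be estimable at rate $\Gamma^{-1/4}$ is therefore necessary as well as sufficient for some sieve to give the square root rate.
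2. On Sobolev classes, subspaces and kernel balls can be polynomially worse than the best sieve. We find both rates exactly (Theorem 3).
3. The gap already occurs for one fixed $\eta$ and one fixed $f$ (Theorem 4). As a consequence, the square root rate stated in [1, Section 5.1.1] for inducing points fails when $d\ge3$. Binning the output restores it, and does the same for ReLU networks.

### 1.1 Related Literature

Regression methods for nested simulation are analyzed in [1, 3, 4, 5], each for a specified estimator or sieve. Other methods, such as variance decompositions [6] and multilevel Monte Carlo [7], are not plug-in LSEs, and our lower bounds do not restrict them.

In statistics, Shen [8] gave sufficient conditions for efficient plug-in sieve estimation. Qiu, Luedtke and Carone [9] obtained efficiency for functionals like $\theta$ by regressing on functions of a pilot fit. Van der Laan, Luedtke and Carone [10] used calibration for debiasing. Our upper bounds use their idea of making the residual orthogonal to functions of the fit.

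The closest lower bounds we know are of two kinds. McGrath and Mukherjee [11] treat particular wavelet plug-in estimators at all resolutions. Balakrishnan, Kennedy and Wasserman [12] show that the squared error of a pilot estimate is unavoidable when no structure is assumed. In our setting the structure is known and faster estimators may exist, and the obstruction comes from least squares itself.

The proofs borrow four tools: the Föllmer coupling as used by Lehec [13], local entropy of convex sets as used by Neykov [14], Struwe's monotonicity trick [15], and the large sieve inequality [16].

### 1.2 Notation and Organization

We identify a function with its vector of values at the scenarios. We write $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. Scalar maps act entrywise. The operator and Frobenius norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $m$.

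Section 2 formulates the problem. Section 3 treats general classes, Section 4 treats Sobolev classes, and Section 5 gives examples. Section 6 concludes. The proofs are in Appendix A, and the results we quote are in Appendix B.

## 2 Problem Formulation

Draw i.i.d. scenarios $x_1,\dots,x_n$ and inner samples $y_{ij}=f(x_i)+\varepsilon_{ij}$, $j\le m$. Let $\bar y=f+\bar\varepsilon$ be the vector of inner averages.

A *sieve* is any nonempty closed set $\mathcal C\subset\mathbb R^n$. It may depend on $n$, $m$, the scenarios and auxiliary randomness, but not on the inner samples. As in [1],
$$\hat f\in\arg\min_{h\in\mathcal C}\|h-\bar y\|_n,\qquad \hat\theta=\frac1n\sum_{i=1}^n\eta(\hat f(x_i)),$$
with ties broken by a measurable rule. We also put $\theta_n=n^{-1}\sum_i\eta(f(x_i))$.

For an integer $r\ge2$, let $\mathcal N_r$ consist of the $\eta\in C^r(\mathbb R)$ with $|\eta'(0)|\le1$ and $\|\eta^{(k)}\|_\infty\le1$ for $2\le k\le r$. It contains $z$ and $z^2/2$. If $\eta\in\mathcal N_r$ and $\|f\|_\infty\le1$, then $E|\theta_n-\theta|\le2n^{-1/2}$.

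## 3 LSE on Sieve

The first two assumptions are those of [1], with the domain and constants normalized.

**Assumption 1.** $X$ has a density on $[0,1]^d$ with values in $[1/2,2]$.

**Assumption 2.** Given the scenarios, the $\varepsilon_{ij}$ are independent and $Ee^{\lambda\varepsilon_{ij}}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Assumption 3.** Restricted to the scenarios, the class $\mathcal F$ is a closed convex subset of $[-1,1]^n$ with $\mathcal F=-\mathcal F$.

In this section the scenarios are fixed. Define the minimax mean squared error
$$R=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_n^2,$$
where the noise is standard normal and $\tilde f$ ranges over all estimators.

**Theorem 1.** *Under Assumption 3, there is a universal constant $C$ such that*
$$10^{-4}R\ \le\ \inf_{\mathcal C}\ \sup\ E|\hat\theta-\theta_n|\ \le\ C\,(R+\Gamma^{-1/2}).$$
*The supremum is over $f\in\mathcal F$, $\eta\in\mathcal N_2$ and all noise satisfying Assumption 2. The lower bound already holds for the absolute bias, with $\eta(z)=z^2/2$ and normal noise of variance $1$ or $1/4$.*

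If $\mathcal F$ contains the constant $1$, the problem includes estimating a normal mean, so the term $\Gamma^{-1/2}$ is needed too.

**Remark 1.** The lower bound is a property of the method. For $\eta(z)=z^2/2$ and $m=2$, the estimator $(2n)^{-1}\sum_iy_{i1}y_{i2}$ has error $O(\Gamma^{-1/2})$ for every bounded $f$. Theorem 1 shows that no sieve can imitate this correction. The proof uses two noise levels, so it makes no claim about a sieve tuned to an exactly known variance.

The sieve attaining the upper bound is randomized. A simpler one suffices for our examples.

**Definition 1.** Let $\delta=\Gamma^{-1/3}$, and let $q$ round to the nearest point of $\delta\mathbb Z\cap[-1,1]$, with ties rounded up. The *binned sieve* of a class $\mathcal G$ is
$$\mathcal B(\mathcal G)=\{\psi(q(g)):\ g\in\mathcal G,\ \psi:\mathbb R\to\mathbb R\}.$$

Thus $g$ sorts the scenarios into bins, and a lookup table $\psi$, fitted jointly with $g$, gives each bin a value.

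**Theorem 2.** *Suppose Assumption 2 holds, $\|f\|_\infty\le1$ and $\eta\in\mathcal N_2$. Let $N$ be the number of distinct vectors $q(g)$, $g\in\mathcal G$. The LSE on $\mathcal B(\mathcal G)$ satisfies*
$$E\big|\hat\theta-\theta_n-\langle\eta'(f),\bar\varepsilon\rangle_n\big|\le3\inf_{g\in\mathcal G}\|g-f\|_n^2+\frac{32\log N}{\Gamma}+60\,\Gamma^{-2/3}.$$

The bound in [1, Theorem 2] contains the approximation error to the first power, and a nonlinearity term $\hat{\mathcal L}$. Here the approximation error is squared and there is no nonlinearity term.

## 4 Asymptotic Analysis

The scenarios are now random. For $s>0$ let
$$\mathcal F^s=\{f:\|f\|_{H^s([0,1]^d)}\le1,\ \|f\|_\infty\le1\}.$$
Let $\mathcal E(\mathcal C)$ be the supremum of $E|\hat\theta-\theta|$ over $f\in\mathcal F^s$, $\eta\in\mathcal N_r$ and all laws satisfying Assumptions 1 and 2.

**Definition 2.** A *Hilbert sieve* has the form $\{h\in V:\langle h,Ah\rangle_n\le1\}$, where $V\subset\mathbb R^n$ is a subspace and $A$ is positive semidefinite on $V$.

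Taking $A=0$ gives standard nested simulation, basis function regression and inducing points. Norm-constrained KRR, with any kernel and radius, is also included.

**Theorem 3.** *Let $t=s+\min(s,r-1)$. For all $n,m\ge1$, with constants depending only on $d,s,r$,*
$$\inf_{\text{all sieves}}\mathcal E(\mathcal C)\asymp n^{-1/2}+\min\big\{m^{-1},\ \Gamma^{-\frac{2s}{2s+d}}\big\},\tag{1}$$
$$\inf_{\text{Hilbert sieves}}\mathcal E(\mathcal C)\asymp n^{-1/2}+\min\big\{m^{-1},\ \Gamma^{-\frac{t}{t+d}}\big\}.\tag{2}$$

In both cases one of the allocations $m=1$ and $m\asymp\Gamma^{1/3}$ is optimal. The resulting thresholds are as follows.

| | Faster than $\Gamma^{-1/3}$ if and only if | Rate $\Gamma^{-1/2}$ if and only if |
|---|---|---|
| All sieves | $s>d/4$ | $s\ge d/2$ |
| Hilbert sieves | $s>\max(d/4,\ d/2-r+1)$ | $s\ge\max(d/2,\ d-r+1)$ |

The gap arises because $\eta'(f)$ can be much rougher than $f$, oscillating across the level sets of $f$. A Hilbert sieve must resolve these oscillations in all directions at once. A lookup table resolves them only across the fitted level sets.

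The worst-case $\eta$ and $f$ in Theorem 3 may change with the budget. To show that this is not the cause of the gap, define $\eta_*$ by $\eta_*(0)=0$ and
$$\eta_*'(z)=\arctan z+\frac1{10}\sum_{j\ge1}\frac{\sin(2^jz)}{j^22^j}.$$
Its first two derivatives are bounded and continuous, so it meets the hypothesis of [1, Theorem 2].

**Theorem 4.** *Let $s>\max(1,d/2)$, let $m$ be fixed, let $X$ be uniform, and let the noise be standard normal. Take $\eta=\eta_*$ and $\hat f=S_n\bar y$, where $\|S_n\|_{op}\le1$ and $S_n$ does not depend on the inner samples. Suppose that either*

*(i) $\|S_n\|_F^2=O_P(n^k)$ for some $k\in(0,1)$, and $\kappa>k(s+1)/d$; or*

*(ii) $\kappa>(s+1)/(s+1+d)$.*

*Then there is a fixed $f\in\mathcal F^s$ for which $\hat\theta-\theta$ is not $O_P(\Gamma^{-\kappa})$.*

This covers every linear sieve and every ridge-penalized kernel estimator with tuning that does not depend on the inner samples, even one designed for $\eta_*$.

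## 5 Examples

In this section $s>d/2$ and $m=1$.

### 5.1 Kernel Ridge Regression with Inducing Points

Let $V_K$ be the span of the Matérn kernel of $H^s$ at $K$ fixed points with fill distance $O(K^{-1/d})$. By (B4) and (10) below,
$$\mathcal E(V_K)\lesssim n^{-1/2}+K^{-t/d}+K/n.$$
Hence $K\asymp n^{d/(t+d)}$ inducing points are optimal among all Hilbert sieves.

The choice in [1] is $K\asymp n^{d/(2s+d)}$, and the square root rate is stated there for all $\eta$ with two bounded derivatives. The display above confirms that rate when $r\ge s+1$, which includes the quadratic used in the experiments of [1]. For $d\ge3$, however, we have $(s+1)/(2s+d)<1/2$. Theorem 4(i) then shows that the rate fails for $\eta_*$, wherever the points are placed. When $s<d-1$, Theorem 4(ii) shows that no other $K$ repairs it.

Binning does repair it, with the original $K$. The vector $q(g)$ is determined by $O(n^{4/3})$ inequalities $g(x_i)\ge z$, which are linear in $K$ coefficients. Sauer's lemma gives $\log N=O(K\log n)$. The bound of Theorem 2, averaged over the scenarios, is therefore
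$$O\big(n^{-2s/(2s+d)}\log n+n^{-2/3}\big)=o(n^{-1/2}).$$
So for all $f\in\mathcal F^s$ and $\eta\in\mathcal N_2$, the LSE on $\mathcal B(V_K)$ satisfies
$$\sqrt n(\hat\theta-\theta)\Rightarrow N\big(0,\ \mathrm{Var}[\eta(f(X))+\eta'(f(X))(Y-f(X))]\big).\tag{3}$$

### 5.2 Neural Networks

For ReLU networks, [1] assumes that $\hat{\mathcal L}=O(n^{-1/2})$. A binned output layer makes such an assumption unnecessary. Take the networks in (B5) with $K\asymp n^{d/(2s+d)}$, and let $\mathcal G$ be a minimal $1/n$-net of them in the uniform norm. Theorem 2 gives a remainder
$$O\big(n^{-2s/(2s+d)}\log^3n+n^{-2/3}\big),$$
so (3) holds for the exact LSE on $\mathcal B(\mathcal G)$.

For $r=2$ and $d/2<s<d-1$, these networks beat every Hilbert sieve by a power of $\Gamma$. This happens even though linear methods estimate $f$ itself at the minimax rate on this class.

## 6 Conclusion

The best accuracy of LSE on sieve for nested expectations is governed by one quantity, the minimax mean squared error of the function class. Subspaces and kernel balls can miss it by a polynomial factor. Sieves that can adjust their own output values attain it.

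Our results concern statistical accuracy, and we report no numerical experiments. The optimal sieves are nonconvex, and we do not give an efficient algorithm for minimizing over them. Quantile functionals are not covered.

## Appendix A Proof of Main Theorems

We drop the subscript $n$ from empirical norms and inner products. The nearest-point map of the sieve is $T$, so $\hat f=T(\bar y)$. The letter $Z$ denotes a standard normal variable or vector.

### A.1 Proof of Theorem 1

For a nonconvex sieve, $T$ can be discontinuous. The following lemma is a substitute for continuity.

**Lemma 1.** *For every sieve:*

*(a) $\|T(y)\|\le\|T(2y')\|+4\|y-y'\|$ for all $y,y'$.*

*(b) If $G$ is a bounded random vector independent of $Z$, $\tau>0$ and $Y=G+\tau Z$, then*
$$E\|T(Y)\|^2\le2E\|T(2\tau Z)\|^2+32E\|E[G\mid Y]\|^2.$$

*Proof.* (a) Put $h=T(y)$ and $h'=T(2y')$. Their optimality gives
$$\|h\|^2-\|h'\|^2\le2\langle y,h-h'\rangle,\qquad \|h'\|^2-\|h\|^2\le4\langle y',h'-h\rangle.$$
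Add twice the first inequality to the second:
$$\|h\|^2-\|h'\|^2\le4\langle y-y',h-h'\rangle\le4\|y-y'\|(\|h\|+\|h'\|).$$
This proves (a).

(b) Let $Y_v=vG+\tau B_v$, where $B$ is an independent standard Brownian motion in $\mathbb R^n$. Put $a_v=E[G\mid Y_{v'},v'\le v]$. The process
$$\tilde B_v=\tau^{-1}\Big(Y_v-\int_0^va_{v'}\,dv'\Big)$$
is a continuous martingale in the filtration of $Y$, with quadratic variation $vI$. It is therefore a Brownian motion. Moreover, $a_v$ is a martingale, and $a_1=E[G\mid Y_1]$ by sufficiency. Hence $E\|Y_1-\tau\tilde B_1\|^2\le E\|a_1\|^2$. Apply (a) with $y=Y_1$ and $y'=\tau\tilde B_1$, and square. For a randomized sieve, average over its randomness. ∎

*Proof of the lower bound.* Let $\beta$ be the supremum of $\big|E\|\hat f\|^2-\|f\|^2\big|$ over $f\in\mathcal F$ and the two noise variances. Put $\tau=1/(2\sqrt m)$. By Lemma 1(b), every $\mathcal F$-valued $G$ satisfies
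$$E\|G\|^2\le3\beta+32E\|E[G\mid G+\tau Z]\|^2.\tag{4}$$

Draw $F$ from any prior on $\mathcal F$, and let $Y_j=F+m^{-1/2}Z_j$ with independent $Z_j$. Put
$$a_k=E[F\mid Y_1,\dots,Y_k],\qquad M_k=E\|F-a_k\|^2.$$
The vector $G=(F-a_k)/2$ lies in $\mathcal F$ by Assumption 3, and $G+\tau Z_{k+1}=(Y_{k+1}-a_k)/2$. Apply (4) conditionally on $Y_1,\dots,Y_k$. Since $E\|a_{k+1}-a_k\|^2=M_k-M_{k+1}$, we obtain
$$M_k\le12\beta+32(M_k-M_{k+1}).$$
Equivalently, $M_{k+1}-12\beta\le\frac{31}{32}(M_k-12\beta)$. As $M_1\le R$ and $(31/32)^{199}<1/400$,
$$M_{200}\le12\beta+R/400.$$

By (B1), the supremum of $M_{200}$ over priors is the minimax risk at noise variance $1/(200m)$. This is at least $R/200$, because $200^{-1/2}\mathcal F\subset\mathcal F$. Thus $\beta\ge R/4800$. The worst bias for $\eta(z)=z^2/2$ is $\beta/2\ge10^{-4}R$. ∎

For the upper bounds, let $\mathcal G$ be finite and put $V_g=\{\psi(q(g)):\psi:\mathbb R\to\mathbb R\}$. This is a subspace of dimension at most $3\Gamma^{1/3}$, and it is closed under every scalar map. Consider a sieve $\mathcal C=\bigcup_{g\in\mathcal G}\mathcal C_g$ with closed sets $\mathcal C_g\subset V_g$.

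Fix $f^*\in\mathcal C$ and numbers $0\le D_g\le\operatorname{dist}(f,\mathcal C_g)$. Let $\xi_g$ be the norm of the projection of $\bar\varepsilon$ onto $V_g+\operatorname{span}\{f,\eta'(f)\}$. Define
$$U=\|f^*-f\|^2-2\langle\bar\varepsilon,f^*-f\rangle,\qquad W=\max_g\big(8\xi_g^2-D_g^2/2\big),$$
$$\mathcal L=|\langle\eta'(\hat f),\bar y-\hat f\rangle|.$$

**Lemma 2.** *For $\eta\in\mathcal N_2$,*
$$|\hat\theta-\theta_n-\langle\eta'(f),\bar\varepsilon\rangle|\le\mathcal L+\tfrac32U+W,\tag{5}$$
$$-W\le\|\bar y-\hat f\|^2-\|\bar\varepsilon\|^2\le U,\tag{6}$$
$$EW\le56\,\Gamma^{-2/3}+\frac{32}\Gamma\log\sum_ge^{-\Gamma D_g^2/64}.\tag{7}$$

*Proof.* Suppose $\hat f\in\mathcal C_g$ and put $\Delta=\|\hat f-f\|$. Then
$$4\xi_g\Delta-\Delta^2\le8\xi_g^2-\Delta^2/2\le W.$$
The middle term of (6) is at least $\Delta^2-2\xi_g\Delta$, and it is at most $U$ by optimality. This proves (6), and also $\Delta^2\le U+2\xi_g\Delta$.

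Expand $\eta$ at $\hat f$, and use $\hat f-f=\bar\varepsilon-(\bar y-\hat f)$ and $\eta'(\hat f)\in V_g$. The left side of (5) is at most
$$\mathcal L+|\langle\eta'(\hat f)-\eta'(f),\bar\varepsilon\rangle|+\tfrac12\Delta^2\le\mathcal L+\xi_g\Delta+\tfrac12\Delta^2\le\mathcal L+\tfrac32U+4\xi_g\Delta-\Delta^2.$$
This proves (5).

Finally, for the Euclidean norm, $e^{|w|^2/4}=Ee^{w\cdot Z/\sqrt2}$. Together with Assumption 2, this gives $Ee^{\Gamma\xi_g^2/4}\le2^{p/2}$, where $p\le5\Gamma^{1/3}$ is the rank of the projection. Apply Jensen's inequality to $e^{\Gamma W/32}$ and bound the maximum by a sum to get (7). ∎

*Proof of the upper bound.* Put $u^2=8R+\Gamma^{-2/3}$. Then $u\ge\delta$ and $\Gamma u^2\ge1/\delta\ge1$. Let $\mathcal G$ be a maximal subset of $\mathcal F$ with pairwise distances at least $u$.

*Step 1: local size of $\mathcal G$.* Let $P(v)$ be the largest size of a subset of $\mathcal F$ with pairwise distances in $[v,4v]$, and let $P=P(u)$. Scaling toward $0$ shows that $P(v)\le P$ for $v\ge u$. If $P>1$, Fano's inequality gives
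$$R\ge\frac{u^2}4\Big(1-\frac{8\Gamma u^2+\log2}{\log P}\Big).$$
Since $R\le u^2/8$, we get $\log P\le18\Gamma u^2$.

A subset of $\mathcal G$ of diameter at most $2^{k+1}u$ has at most $P^k$ points, for every $k\ge1$. For $k=1$ this is the definition of $P$. A subset of diameter at most $2^{k+2}u$ is covered by at most $P(2^ku)$ balls of radius $2^ku$, which gives the induction step.

*Step 2: the sieve.* For $\Lambda\in[0,1]$, let $\mathcal C_g^\Lambda$ consist of the vectors $\psi(q(g))$ for which all difference quotients of $\psi$ on the range of $q$ lie in $[e^{-\Lambda},e^\Lambda]$. Put $\mathcal C^\Lambda=\bigcup_g\mathcal C_g^\Lambda$. Our sieve is $\mathcal C^\Lambda$ with $\Lambda$ uniform on $[0,1]$.

Take $D_g=\operatorname{dist}(f,\mathcal C_g^1)$, and take $f^*=q(g^*)$ with $g^*\in\mathcal G$ nearest to $f$. Lemma 2 then holds for every $\Lambda$ with the same $U$ and $W$, and $EU\le4u^2$.

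*Step 3: the term $W$.* Suppose $D_g\le2^ku$ with $k\ge0$, and let $\psi$ attain this distance. Its inverse extends to an $e$-Lipschitz map $\chi:\mathbb R\to[-1,1]$, and
$$\|g-\chi(f)\|\le\delta+e\,2^ku.$$
On $[-1,1]$, such maps have a uniform $\delta$-net of size $e^{C/\delta}$. So all these $g$ lie in $e^{C/\delta}$ balls of radius $5\cdot2^ku$. By Step 1, their number is at most $e^{C/\delta}P^{k+3}\le e^{C(k+1)\Gamma u^2}$. Consequently
$$\sum_ge^{-\Gamma D_g^2/64}\le e^{C\Gamma u^2}+\sum_{k\ge1}e^{\Gamma u^2(C(k+1)-4^{k-1}/64)}\le e^{C'\Gamma u^2},$$
and (7) gives $EW\le Cu^2$.

*Step 4: the term $\mathcal L$.* The function $Q(\Lambda)=\operatorname{dist}(\bar y,\mathcal C^\Lambda)^2$ is nonincreasing. Let $\hat f$ be the LSE on $\mathcal C^\Lambda$, with $\Lambda<1$. Since $\eta'$ is 1-Lipschitz, for small $\gamma>0$ both vectors $\hat f\pm\gamma\eta'(\hat f)$ lie in $\mathcal C^{\Lambda-\log(1-\gamma)}$. Hence
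$$Q(\Lambda-\log(1-\gamma))\le Q(\Lambda)-2\gamma\mathcal L+\gamma^2\|\eta'(\hat f)\|^2.$$
It follows that $2\mathcal L\le-Q'(\Lambda)$ for almost every $\Lambda$. By (6),
$$2\int_0^1\mathcal L\,d\Lambda\le Q(0)-Q(1)\le U+W.$$
Substitute this into (5) and use $E|\langle\eta'(f),\bar\varepsilon\rangle|\le2\Gamma^{-1/2}$. We obtain $E|\hat\theta-\theta_n|\le Cu^2+2\Gamma^{-1/2}$. ∎

### A.2 Proof of Theorem 2

Keep one $g$ for each vector $q(g)$, and apply Lemma 2 with $\mathcal C_g=V_g$ and $D_g=0$. The LSE is the orthogonal projection of $\bar y$ onto some $V_g$, and $\eta'(\hat f)\in V_g$. Hence $\mathcal L=0$.

For $f^*=q(g)$ we have $EU\le2\|g-f\|^2+2\delta^2$. Now (5) and (7) give the result. ∎

### A.3 Proof of Theorem 3

**Lemma 3.** *Let the noise be standard normal. For every Hilbert sieve there is a symmetric matrix $0\preceq S\preceq I$, not depending on the noise, such that the following hold conditionally on the sieve.*

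*(a) $\|S\|_F^2\le C\Gamma\,E\|T(\bar\varepsilon)\|^2$.*

*(b) For any $f,f'$, with probability at least $3/4$,*
$$\|T(f+\bar\varepsilon)-T(f'+\bar\varepsilon)\|^2\le\langle f-f',S(f-f')\rangle.$$

*Proof.* Let $\Pi$ be the projection onto $V$, and let $S_\mu=(I+\mu A)^{-1}\Pi$. The Lagrange conditions give $T(y)=S_{\mu(y)}y$, where $\mu(y)=\min\{\mu\ge0:S_\mu y\in\mathcal C\}$. Choose $\mu_0\geq0$ with
$$P(\mu(\bar\varepsilon)<\mu_0)\le1/8\le P(\mu(\bar\varepsilon)\le\mu_0),$$
and put $S=S_{\mu_0}$.

(a) On the event $\{\mu(\bar\varepsilon)\le\mu_0\}$,
$$\|T(\bar\varepsilon)\|^2\ge\|S\bar\varepsilon\|^2=\Gamma^{-1}\sum_j\sigma_j^2Z_j^2,$$
where the $\sigma_j$ are the eigenvalues of $S$. The integral of $Z_j^2$ over any event of probability at least $1/8$ is at least a positive universal constant. This proves (a).

(b) The sets $\{y:\mu(y)\le\mu\}=\{y:S_\mu y\in\mathcal C\}$ are symmetric, convex and increasing in $\mu$. By (B2), $P(\mu(f+\bar\varepsilon)<\mu_0)\le1/8$, and likewise for $f'$. So with probability at least $3/4$, both $y=f+\bar\varepsilon$ and $y'=f'+\bar\varepsilon$ have multipliers at least $\mu_0$.

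On this event put $h=T(y)$, $h'=T(y')$ and $M=I+\mu_0A$. Then
$$\Pi y-Mh=(\mu(y)-\mu_0)Ah.$$
If $\mu(y)>\mu_0$, then $\langle h,Ah\rangle=1\ge\langle h',Ah'\rangle$, and so $\langle Ah,h-h'\rangle\ge0$. In either case $\langle y-Mh,h-h'\rangle\ge0$. Adding the corresponding inequality for $y'$ and applying Cauchy–Schwarz, we get
$$\langle h-h',M(h-h')\rangle\le\langle y-y',h-h'\rangle\le\langle y-y',S(y-y')\rangle^{1/2}\langle h-h',M(h-h')\rangle^{1/2}.$$
Since $M\succeq I$, this proves (b). ∎

The next lemma says that a matrix of small Frobenius norm nearly annihilates some plane wave.

**Lemma 4.** *Let $X$ be uniform. Let $S$ be a random matrix, possibly depending on the scenarios, with $\|S\|_{op}\le1$ and $E\|S\|_F^2\le K$. Fix a real function $g$, $\lambda\ge1$ and $c_0\in(0,1]$, and put $e_\omega(x)=e^{i\lambda(g(x)+\omega\cdot x)}$. Then some deterministic $\omega\in[-c_0,c_0]^d$ satisfies*
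$$E\|Se_\omega\|^2\le C(d,c_0)\,(K/n+K\lambda^{-d})^{1/2}.$$

*Proof.* Let $N_j$ count the scenarios within $\ell_\infty$-distance $1/\lambda$ of $x_j$. Then $EN_j\le\nu:=1+2^dn\lambda^{-d}$.

Draw $\omega$ uniformly from $[-c_0,c_0]^d$. Its density is at most a constant times $\prod_l(\sin(\omega_l/2)/(\omega_l/2))^2$. The Fourier transform of this function is bounded and supported in $[-1,1]^d$. Expanding the square gives, for all $w\in\mathbb C^n$,
$$E_\omega\Big|\sum_jw_je^{i\lambda\omega\cdot x_j}\Big|^2\le C\sum_jN_j|w_j|^2.\tag{8}$$

Split $e_\omega=e'+e''$, where $e'$ keeps the coordinates with $N_j\le L$. Applying (8) to each row of $S$ gives $E\|Se'\|^2\le CLK/n$. Markov's inequality gives $E\|Se''\|^2\le E\|e''\|^2\le\nu/L$. Take $L=(\nu n/K)^{1/2}$. The claimed bound then holds on average over $\omega$, hence for some $\omega$. ∎

*Proof of Theorem 3.* We begin with two bounds common to (1) and (2).

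The sieve $\mathbb R^n$ has $\hat f=\bar y$, so Taylor's formula gives $\mathcal E(\mathbb R^n)\lesssim n^{-1/2}+m^{-1}$.

Next take $\eta(z)=z$, $f(x)=cx^{(1)}$ and the two densities $1\pm n^{-1/2}(x^{(1)}-1/2)$, where $x^{(1)}$ is the first coordinate. The two experiments have bounded Kullback–Leibler divergence, and their targets differ by $cn^{-1/2}/6$. Le Cam's two-point bound gives, for every sieve,
$$\mathcal E(\mathcal C)\gtrsim n^{-1/2}.\tag{9}$$

*Upper bound in (1).* Let $\mathcal G$ be a minimal $L_2$-net of $\mathcal F^s$ of radius $\Gamma^{-s/(2s+d)}$. By (B3), $\log N\lesssim\Gamma^{d/(2s+d)}$. Apply Theorem 2 and use $E\|g-f\|^2\le2\|g-f\|_{L_2}^2$.

*Lower bound in (1).* Let $X$ be uniform. Divide $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil\Gamma^{1/(2s+d)}\rceil$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\iota=\int\phi^2>0$, and let $\phi_Q$ be its copy on $Q$. With independent random signs $\zeta_Q$, put
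$$F=a\sum_Q\zeta_Q\phi_Q,\qquad a^2=\frac{c}{m+\Gamma h^d}.$$
Then $\|F\|_{L_2}^2=a^2\iota$ and $\|F\|_{H^s}\lesssim ah^{-s}\lesssim\sqrt c$. So $F\in\mathcal F^s$ for a small enough $c\le1/512$.

Let $Y=F+Z/(2\sqrt m)$, $N_Q=\sum_i\phi_Q(x_i)^2$ and $\varrho_Q=4ma^2N_Q$. Given the scenarios, the posterior mean of $\zeta_Q$ has the law of $\tanh(\varrho_Q\zeta_Q+\sqrt{\varrho_Q}Z)$. Its second moment is at most $\min(1,\varrho_Q+\varrho_Q^2)\le2\varrho_Q$. Since $EN_Q^2\le n\iota h^d(1+nh^d)$,
$$E\|E[F\mid Y,x_1,\dots,x_n]\|^2\le\frac{8ma^4}n\sum_QEN_Q^2\le8c\,a^2\iota.$$
Apply Lemma 1(b) given the scenarios, and use $\eta(z)=z^2/2$. This gives $a^2\iota-2\mathcal E\le4\mathcal E+a^2\iota/2$. Hence $\mathcal E\gtrsim a^2\asymp\min\{m^{-1},\Gamma^{-2s/(2s+d)}\}$.

*Upper bound in (2).* Let $V$ be either space in (B4), and let $\Pi$ be the empirical projection onto it. Taylor's formula gives
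$$|\hat\theta-\theta_n|\le|\langle\Pi\eta'(f),\bar\varepsilon\rangle|+|\langle(I-\Pi)\eta'(f),(I-\Pi)f\rangle|+\tfrac12\|(I-\Pi)f\|^2+\tfrac12\|\Pi\bar\varepsilon\|^2.$$
For any $g$ we have $E\|(I-\Pi)g\|^2\le2\operatorname{dist}_{L_2}(g,V)^2$. By (B3), $\eta'(f)$ is bounded in $H^{\min(s,r-1)}$. Therefore
$$\mathcal E(V)\lesssim n^{-1/2}+K^{-t/d}+K/\Gamma.\tag{10}$$
Take $K\asymp\Gamma^{d/(t+d)}$.

*Lower bound in (2).* If $s\le r-1$, then $t=2s$ and (1) applies. So assume $s>r-1$, with uniform $X$ and standard normal noise.

Taking $f=0$ and $\eta(z)=z^2/2$ in Lemma 3(a) gives $E\|S\|_F^2\le K:=C\Gamma\mathcal E$. By (9), we may choose $C$ so that $K\ge1$. Fix $c_0$ so that $2\,\omega\cdot x\in\mathcal F^s$ for all $\omega\in[-c_0,c_0]^d$, and let $c_2>0$ be a small constant. If $K>c_2n$, then $\mathcal E\gtrsim1/m$ and we are done.

Otherwise put $\lambda=(K/c_2)^{1/d}$. For $c_2$ small enough, Lemma 4 with $g=0$ gives an $\omega$ such that $\|Se_\omega\|\le1/64$ with probability at least $3/4$. Define
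$$f=\omega\cdot x,\qquad v=\cos(\lambda f+\varphi),\qquad f'=f+av,\qquad \eta(z)=\lambda^{-r}\sin(\lambda z+\varphi).$$
Here $\varphi\in\{0,\pi/2\}$ is chosen so that $\int v^2\ge1/2$. We take $a=c_1\lambda^{-s}$, with $c_1\le1$ small enough that $f'\in\mathcal F^s$. Then $\eta\in\mathcal N_r$ and $a\lambda\le1$, so
$$\theta(f')-\theta(f)\ge a\lambda^{1-r}\Big(1-\frac{a\lambda}2\Big)\int v^2\ge\frac{a\lambda^{1-r}}4.$$

Run the two experiments with the same scenarios, sieve and noise. We have $\|\eta'\|_\infty\le\lambda^{1-r}$ and $\langle v,Sv\rangle\le\|Se_\omega\|$. By Lemma 3(b), with probability at least $1/2$,
$$|\hat\theta(f')-\hat\theta(f)|\le a\lambda^{1-r}/8.$$
On this event the two absolute errors sum to at least $a\lambda^{1-r}/8$. Hence $\mathcal E\gtrsim\lambda^{-t}\asymp(\Gamma\mathcal E)^{-t/d}$, which means $\mathcal E\gtrsim\Gamma^{-t/(t+d)}$. ∎

### A.4 Proof of Theorem 4

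Use the same scenarios, matrices and noise for all $f$. Suppose, for a contradiction, that the error is $O_P(n^{-\kappa})$ for every $f\in\mathcal F^s$.

*Case (i).* Since $s>d/2$, the class $\mathcal F^s$ contains a closed ball $\mathcal U$ of $H^s$. It is the union of the sets
$$\mathcal U_N=\{f\in\mathcal U:\ P(|\hat\theta(f)-\theta(f)|>Nn^{-\kappa})\le1/10\text{ for all }n\},\qquad N\ge1.$$
The error is continuous in $f$, so these sets are closed by Fatou's lemma. By Baire's theorem, some $\mathcal U_N$ contains an $H^s$-ball around a smooth function $f_1$.

Choose $\gamma$ and $k'$ with $\gamma(s+1)<\kappa$ and $k<k'<\min(1,\gamma d)$. Let $\lambda=2^\ell\asymp n^\gamma$ with $\ell$ an integer. Put $u=\pi/\lambda$ and $a=c_1\lambda^{-s}$. For $\omega\in[-c_0,c_0]^d$ and $b\in[0,c_0]$, define
$$g=f_1+\omega\cdot x+b,\qquad v=-\sin(\lambda g).$$
Since $\|v\|_{H^s}\lesssim\lambda^s$, the four functions $g$, $g+u$, $g+av$ and $g+u+av$ lie in $\mathcal U_N$ when $c_0,c_1$ are small and $n$ is large. Define the mixed difference
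$$D\theta=\theta(g+u+av)-\theta(g+u)-\theta(g+av)+\theta(g),$$
and define $D\hat\theta$ in the same way. With probability at least $0.6$,
$$|D\hat\theta-D\theta|\le4Nn^{-\kappa}=o\big(a/(\ell^2\lambda)\big).\tag{11}$$

We first choose $\omega$. Apply Lemma 4, with the function $f_1$, to the matrix $S_n\mathbf 1\{\|S_n\|_F^2\le n^{k'}\}$. This gives $\omega=\omega_n$ with $\|S_ne_\omega\|=O_P(n^{-c})$ for some $c>0$. For every $b$ we have $\|S_nv\|\le\|S_ne_\omega\|$. As $|\eta_*''|\le2$,
$$|D\hat\theta|\le2ua\|S_n1\|\,\|S_nv\|=o_P\big(a/(\ell^2\lambda)\big).\tag{12}$$

We next choose $b$. Taylor's formula gives
$$D\theta=a\int[\eta_*'(g+u)-\eta_*'(g)]\,v\,dx+O(a^2).$$
The terms with $j>\ell$ in the series for $\eta_*'$ have period $u$, so
$$\eta_*'(z+u)-\eta_*'(z)=-\frac{\sin\lambda z}{5\ell^2\lambda}+\rho(z).$$
Here $\rho$ is the sum of $\arctan(z+u)-\arctan z$ and of sinusoids, indexed by $j<\ell$, with amplitude at most $u/j^2$ and frequency at most $\lambda/2$.

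On any interval of length $c_0$ we have $\int\rho(z)\sin\lambda z\,dz=O(\lambda^{-2})$. For the sinusoids this follows by direct integration. For the arctangent term, integrate by parts, noting that the term and its derivative are $O(u)$.

Thus the average of $D\theta$ over $b\in[0,c_0]$ is
$$\frac a{10\ell^2\lambda}+O(a\lambda^{-2}+a^2).$$
Since $s>1$, for large $n$ some $b$ gives $D\theta\ge a/(20\ell^2\lambda)$. This contradicts (11) and (12).

*Case (ii).* We may assume $\kappa<1$. The function $\eta_*'$ is odd, and $\eta_*'(z)\ge\frac12\min(z,1)$ for $z\ge0$. Hence
$$\tfrac14\min(z^2,|z|)\le\eta_*(z)\le z^2.$$
Take $f=0$, so that $\theta=0$. Given $S_n$, the fitted values are centered normal variables with variances at most $1$, and these variances sum to $\|S_n\|_F^2/m$. It follows that
$$E[\hat\theta\mid S_n]\ge c\|S_n\|_F^2/\Gamma,\qquad E[\hat\theta^2\mid S_n]^{1/2}\le C\|S_n\|_F^2/\Gamma.$$
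By the Paley–Zygmund inequality, $\hat\theta\ge c\|S_n\|_F^2/(2\Gamma)$ with conditional probability bounded below. So $\hat\theta=O_P(n^{-\kappa})$ forces $\|S_n\|_F^2=O_P(n^{1-\kappa})$. Since $\kappa>(1-\kappa)(s+1)/d$, case (i) applies. ∎

## Appendix B Background Knowledge

**(B1) Minimax theorem.** For estimating a normal mean in a compact subset of $\mathbb R^n$ under squared loss, the minimax risk is the supremum of the Bayes risks.

**(B2) Anderson's inequality** [17]. If $\mathcal A$ is a symmetric convex set and $G$ is a centered normal vector, then $P(G+f\in\mathcal A)\le P(G\in\mathcal A)$ for every $f$.

**(B3) Sobolev balls.** The unit ball of $H^s([0,1]^d)$ has $u$-entropy $O(u^{-d/s})$ in $L_2$ [18]. If $\|f\|_\infty\le1$ and $\|f\|_{H^\sigma}\le C$, then $\|\phi(f)\|_{H^\sigma}\lesssim\|\phi\|_{C^{\lceil\sigma\rceil}[-1,1]}$ [19]. The case $r=2$ uses only $\sigma\le1$, where this is elementary.

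**(B4) Linear approximation.** There are spaces $V$ of dimension $O(K)$ with
$$\operatorname{dist}_{L_2}(g,V)\lesssim K^{-\sigma/d}\|g\|_{H^\sigma},\qquad0\le\sigma\le s.$$
Piecewise polynomials of degree $\lceil s\rceil$ on a regular grid have this property [18]. For $s>d/2$, so does the space $V_K$ of Section 5.1. There the case $\sigma=s$ follows by applying the sampling inequality of [20] to the kernel interpolation error. The other cases follow by interpolating the $L_2$-projection error between $\sigma=0$ and $\sigma=s$.

**(B5) ReLU networks** [21, Proposition 1 and Lemma 3]. There is a class of networks with depth $O(\log K)$, width $O(K)$ and $O(K\log K)$ nonzero weights of size $K^{O(1)}$ that approximates the unit ball of $H^s$ within $O(K^{-s/d})$ in $L_2$. Its $u$-entropy in the uniform norm is $O(K\log^3K+K\log K\log(1/u))$.
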